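# On the Self-Organization of Kohonen's Batch Map in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-organizing map is trained with a neighborhood radius that starts wide and then shrinks, which is observed to turn random weights into an ordered grid spread over the data. Proofs of this behavior have been confined to one dimension. In this paper, we prove it for the batch algorithm in every dimension. For any positive Lipschitz density on a convex body and any sufficiently fine lattice with a smooth convex outline, $O(\log(1/\delta))$ iterations with a rapidly shrinking radius produce, with probability $1-\delta$, a map that has no folds and covers all but $\delta$ of the input mass. For standard Gaussian inputs, we also prove ordering on rectangular lattices of any size.

## 1 Introduction

The *self-organizing map* (Kohonen, 1982) attaches a weight vector to each unit of a lattice. Every input is assigned to the unit with the nearest weight, and it attracts the weights of the units around that *winner*. The *batch map*, the form of the algorithm recommended by Kohonen (2013), processes all inputs at once. With a very wide neighborhood, all weights stay near the mean of the data. With a narrow one, randomly placed weights tend to remain tangled. In practice the radius is therefore decreased during training.

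Self-organization has been proved for a chain of units with scalar inputs (Cottrell and Fort, 1987; Bouton and Pagès, 1993). Cheng (1997) obtained linear ordering for a batch map with a modified winner. In higher dimensions, an ordered configuration can be reached with positive probability (Flanagan, 1996), but order can be lost again (Fort and Pagès, 1996; Huang et al., 1998). There is also no energy function for continuous inputs (Erwin et al., 1992). The survey of Cottrell et al. (1998) leaves multidimensional self-organization open and notes that the available results all concern a fixed neighborhood. Can a shrinking neighborhood be proved to order a multidimensional map and spread it over the data?

We show that it can, for the batch map. Two iterations at a wide radius turn random weights into a small ordered patch. An iteration at a much smaller radius leaves the interior of the patch almost unchanged and pushes its boundary outward along disjoint normal segments. This creates no folds and captures a fixed fraction of the uncovered mass, up to an error controlled by the radius. Decreasing the radius quickly enough keeps the accumulated error small (Theorem 1). For standard Gaussian inputs, a separate argument removes the restrictions on the size of the lattice and the rate of decrease (Theorem 2).

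## 2 Background

### 2.1 Notation

Let $d\ge2$. The following assumptions apply everywhere except in Theorem 2.

**Assumption 1.** The input $X$ has a law $\mu$ supported on a convex body $\Omega\subset\mathbb R^d$. Its density $f$ is Lipschitz on $\Omega$, with $0<f_{\min}\le f\le f_{\max}$ there. We translate so that $\mathbb EX=0$.

**Assumption 2.** The set of units is $\Lambda=Q\cap N^{-1}\mathbb Z^d$, where $Q$ is a convex body with $C^\infty$ boundary. The $K=|\Lambda|$ initial weights $w_0(r)$ are independent samples from $\mu$.

For example, $Q$ may be a cube with slightly rounded edges and corners. We write $C$ for positive constants that depend only on $\Omega$, $f$ and $Q$ and may change from line to line.

Split each lattice cube into $d!$ simplices in the standard way, and let $Q_N$ be the union of the simplices whose vertices all lie in $\Lambda$. Weights $w:\Lambda\to\mathbb R^d$ are *ordered* if their piecewise affine interpolation is injective on $Q_N\cup\Lambda$. In the plane, the usual drawing of the net then has no crossings or folds. The *covered mass* is the $\mu$-measure of the image of $Q_N$.

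### 2.2 The Batch Map

For a measurable map $c:\Omega\to Q$ and a radius $\sigma>0$, define

$$
W_\sigma[c](r)=\frac{\mathbb E\big[X\,e^{-|c(X)-r|^2/2\sigma^2}\big]}{\mathbb E\big[e^{-|c(X)-r|^2/2\sigma^2}\big]},\qquad r\in\mathbb R^d. \tag{1}
$$

Let $c_i(x)$ be the unit $r\in\Lambda$ minimizing $|x-w_i(r)|$, with ties broken in a fixed order. The batch map with radii $\sigma_1,\sigma_2,\dots$ is

$$
w_i(r)=W_{\sigma_i}[c_{i-1}](r)+e_i(r),\qquad r\in\Lambda. \tag{2}
$$

The exact algorithm has $e_i=0$. We allow arbitrary errors with $|e_i(r)|\le N^{-2d}$ in order to include training on a finite sample. The cells of $c_i$ are intersections of at most $K$ half-spaces, so they form a Vapnik–Chervonenkis class. For fixed $N$ and finitely many fixed radii, replacing expectations by sample averages therefore meets this error bound with probability tending to one as the sample grows.

Equation (1) is a kernel regression (Mulier and Cherkassky, 1995). It is the mean of $X$ under the law $\mathbb P_r$ obtained by reweighting $\mu$ with the kernel. Differentiating gives

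$$
DW_\sigma[c](r)=\sigma^{-2}\operatorname{Cov}_r(X,c(X)). \tag{3}
$$

More generally, each derivative of order $k$ is $\sigma^{-2k}$ times a joint cumulant of bounded variables. It is therefore bounded uniformly in $c$ and $r$.

We will track a quantitative form of order. For $R\ge2$, a smooth map $w:\mathbb R^d\to\mathbb R^d$ is *$R$-regular* if:

- its derivatives of orders one to four are bounded by $R$ on $Q$;
- $|w(r)-w(r')|\ge|r-r'|/R$ for all $r,r'\in Q$;
- $w(Q)$ is at distance at least $1/R$ from the complement of $\Omega$.

### 2.3 Standard Results

**Permutation central limit theorem** (Hoeffding, 1951). Let $(a_{jr})$ be $K\times K$ arrays with zero row and column sums. Suppose that $\max|a_{jr}|\to0$ and $K^{-1}\sum a_{jr}^2\to v>0$. For a uniformly random permutation $\pi$, the sum $\sum_j a_{j\pi(j)}$ converges in law to $\mathcal N(0,v)$.

**Degree.** The image of a continuous injection $\partial Q\to\mathbb R^d$ separates space into two components. Its winding number is $\pm1$ on the bounded component and $0$ on the other. A continuous map on $Q$ takes every value about which its boundary restriction has nonzero winding number. If the map is smooth with nowhere vanishing Jacobian, the absolute winding number equals the number of preimages.

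**Convexity and nearest points.** The gradient of a convex function is differentiable almost everywhere (Alexandrov's theorem). A smooth convex body is the Minkowski sum of a convex body and a ball (Blaschke's rolling theorem). Almost every point has a unique nearest point in a given compact set.

## 3 Order from a Wide Neighborhood

In this section, we show that two wide iterations produce a regular map. The first iterate is nearly affine, but its size tends to zero with the lattice spacing. The second has a size independent of $N$.

Let $h(y)=\max_{r\in Q}y\cdot r$. For a $d\times d$ matrix $A$, let $\Phi(A)=\mathbb E\,h(A^\top X)$. This convex function is continuously differentiable on the invertible matrices, with

$$
\nabla\Phi(A)=\mathbb E\big[X\,\nabla h(A^\top X)^\top\big].
$$

**Lemma 1.** *The open set $\mathcal G$ on which both $A$ and $\nabla\Phi(A)$ are invertible has full Lebesgue measure.*

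*Proof.* By the rolling theorem, $\Phi=\Phi_0+\rho\Psi$, where $\rho>0$, $\Psi(A)=\mathbb E|A^\top X|$, and $\Phi_0$ is convex. Jensen's inequality gives $\Phi_0\ge0$.

At an invertible $A$, the second derivative of $\Psi$ in a direction $B$ vanishes only if $B^\top x$ is parallel to $A^\top x$ for all $x\in\Omega$. This forces $B$ to be a multiple of $A$. Homogeneity gives $\langle\nabla\Phi(A),A\rangle=\Phi(A)>0$. Hence the map $\Phi\nabla\Phi$ has the positive definite derivative

$$
\nabla\Phi\otimes\nabla\Phi+\Phi\,D^2\Phi
$$

almost everywhere. By the area formula, the preimage of a null set under this map is null. The singular matrices form a null set. ∎

**Lemma 2.** *For each $\delta>0$ there are $\kappa,\sigma^*>0$ such that the following holds for every $\sigma_1\ge\sigma^*$ and all sufficiently large $N$. With probability at least $1-\delta$ over $w_0$, the smallest singular value of $\mathbb E[Xc_1(X)^\top]$ is at least $\kappa$, for every admissible error $e_1$.*

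*Proof.* Let $V_1,\dots,V_K\subset\Omega$ be the initial Voronoi cells, and let $m_j=\int_{V_j}x\,d\mu$. Then $\sum_jm_j=0$. Given the unordered set of weights, the labels $r_j\in\Lambda$ of the cells form a uniformly random permutation.

A ball of radius $t\le\operatorname{diam}\Omega$ centered in $\Omega$ has mass between $t^d/C$ and $Ct^d$. A covering argument shows that, with probability tending to one, all cells have diameter at most $C(\log K/K)^{1/d}$. Moreover, two independent inputs can belong to a given weight only if the farther one has no closer weight. Hence

$$
\mathbb E\sum_j|m_j|^2\le CK\int_0^\infty t^{2d-1}e^{-Kt^d/C}\,dt\le C/K. \tag{4}
$$

When the cells are this small, $\sqrt K\max_j|m_j|\to0$. For each unit vector $v$, we also have

$$
K\sum_j(v\cdot m_j)^2\ge\Big(\sum_j|v\cdot m_j|\Big)^2\ge\big(\mathbb E|v\cdot X|-o(1)\big)^2.
$$

Thus, outside an event of probability $\delta/4+o(1)$, the eigenvalues of $K\sum_jm_jm_j^\top$ lie in $[1/C,C/\delta]$.

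Set $A=\sqrt K\sum_jm_jr_j^\top$. The covariance of a uniform point of $\Lambda$ converges to that of a uniform point of $Q$. Apply the permutation central limit theorem to linear functionals of $A$, after centering the labels. Every subsequential limit of the conditional law of $A$ is a centered Gaussian whose covariance has fixed positive upper and lower bounds. These laws are all dominated by a multiple of one Gaussian law. By Lemma 1, there is a compact set $\mathcal K\subset\mathcal G$ such that

$$
\Pr(A\in\mathcal K)\ge1-\delta/2-o(1).
$$

Next, put $\varepsilon=\sigma_1^{-2}\le1$ and $\phi(r)=(r,-|r|^2/2)$. After canceling a common factor in (1), the denominator is $1+O(\varepsilon)$ and is bounded below on $Q$. The numerator is

$$
\sum_{k\ge1}\frac{\varepsilon^k}{k!}\sum_jm_j\big(\phi(r_j)\cdot(r,1)\big)^k.
$$

The variance formula for a permutation sum, together with (4), gives

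$$
\mathbb E\Big|\sum_jm_j\otimes\phi(r_j)^{\otimes k}\Big|^2\le C^{k}/K.
$$

Consequently,

$$
\frac{\sqrt K}{\varepsilon}W_{\sigma_1}[c_0](r)=z+Ar+\Delta(r),\qquad \mathbb E(|z|+|A|)\le C,\qquad \mathbb E\sup_Q|\Delta|\le C\varepsilon,
$$

where $z$ does not depend on $r$.

The winner $c_1(x)$ maximizes $x\cdot w_1(r)-|w_1(r)|^2/2$. After multiplication by $\sqrt K/\varepsilon$, both the quadratic term and the contribution of $e_1$ tend to zero in probability. The lattice also becomes dense in $Q$. Therefore, for any $\eta>0$, small enough $\varepsilon$ and large enough $N$, with probability at least $1-\delta$,

$$
A\in\mathcal K\quad\text{and}\quad x\cdot Ac_1(x)\ge h(A^\top x)-\eta\quad\text{for all }x\in\Omega. \tag{5}
$$

Finally, consider any sequence of pairs $(A,c_1)$ satisfying (5) with $\eta\to0$. Along a subsequence, $A\to A_*\in\mathcal K$, and then $c_1(x)\to\nabla h(A_*^\top x)$ almost everywhere. Thus $\mathbb E[Xc_1^\top]\to\nabla\Phi(A_*)$. It suffices to take $\kappa$ to be half the least singular value of $\nabla\Phi$ over $\mathcal K$, and then take $\eta$ small. ∎

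**Corollary 1.** *On the event of Lemma 2, if $\sigma_2$ is sufficiently large, then $W_{\sigma_2}[c_1]$ is $R$-regular for some $R$ independent of $N$.*

*Proof.* For $r\in Q$, the density of $\mathbb P_r$ relative to $\mu$ is $1+O(\sigma_2^{-2})$. The map therefore stays within $O(\sigma_2^{-2})$ of the interior point $0$ of $\Omega$. By (3), its derivative is $\sigma_2^{-2}(\mathbb E[Xc_1^\top]+O(\sigma_2^{-2}))$. Integrating along segments in $Q$ gives the lower Lipschitz bound $\kappa/(2\sigma_2^2)$. The derivative bounds follow from Section 2.2. ∎

## 4 Order under a Narrow Neighborhood

We now analyze one iteration on the continuous set of units $Q$. Ritter and Schulten (1986) studied such a continuum description in the interior of the map. For our purposes, the boundary layer is the essential part.

Fix an $R$-regular map $w$ and write $D=w(Q)$. Let $c_w(x)\in Q$ be the preimage of the point of $D$ nearest to $x$. For $\theta\in\partial Q$, let $n(\theta)$ be the outer unit normal of $D$ at $w(\theta)$. Let $S(\theta)$ be the shape operator, so that $Dn=S\,Dw$ on tangent vectors. Define

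$$
L(\theta)=\max\{t\ge0:\ w(\theta)+tn(\theta)\text{ lies in }\Omega\text{ and is at distance }t\text{ from }D\}.
$$

Let $\tau=\operatorname{dist}(X,D)$, and set

$$
\ell(\theta)=\mathbb E[\tau\mid c_w(X)=\theta],\qquad Y(\theta)=w(\theta)+\ell(\theta)n(\theta).
$$

Thus $Y(\theta)$ is the centroid of the segment of inputs won by $\theta$. We will show that it approximates the boundary of the next iterate. Since $R\ge2$, constant factors can be absorbed into powers of $R$.

**Lemma 3.** *The law of $c_w(X)$ has a density in the interior of $Q$ and a surface density on $\partial Q$. These densities and $\ell$ lie in $[R^{-C},R^C]$ and are $R^C$-Lipschitz. With $q=4^{1-d}f_{\min}/(32f_{\max})$, we have*

$$
\Pr(\tau<\ell(\theta)\mid c_w(X)=\theta)\ge q,\qquad I+tS(\theta)\succeq qI\quad(0\le t\le\ell(\theta)), \tag{6}
$$

$$
|Y(\theta)-Y(\theta')|\ge q|\theta-\theta'|/R. \tag{7}
$$

*Proof.* We first bound $L$. Lipschitz continuity of the distance to the cut locus is due to Itoh and Tanaka (2001) and Li and Nirenberg (2005). We give a direct argument to track the dependence on $R$.

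The number $1/L(\theta)$ is the supremum of the quantities

$$
\frac{v\cdot n(\theta)}{b-v\cdot w(\theta)}
\qquad\text{and}\qquad
\frac{2\,(w(\theta')-w(\theta))\cdot n(\theta)}{|w(\theta')-w(\theta)|^2}. \tag{8}
$$

Here $\{x:v\cdot x\le b\}$, with $|v|=1$, ranges over the supporting half-spaces of $\Omega$, and $\theta'$ ranges over $\partial Q\setminus\{\theta\}$.

The first quotient has denominator at least $1/R$, so it is bounded by $R^C$ and is $R^C$-Lipschitz. For the second, move $\theta$ and $\theta'$ together along a tangent vector field with bounded derivatives. The numerator and denominator vanish to second order on the diagonal $\theta=\theta'$. So do their derivatives along the flow, because the flow preserves the diagonal. The denominator is at least $|\theta-\theta'|^2/R^2$, so the quotient and its derivative are bounded by $R^C$.

Such flows are bijections of $\partial Q$ and can carry $\theta$ along any geodesic. Hence $1/L$ is bounded by $R^C$ and is $R^C$-Lipschitz. Since $L\le\operatorname{diam}\Omega$, the function $L$ is also $R^C$-Lipschitz. Letting $\theta'\to\theta$ in (8) gives $I+LS\succeq0$.

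The coordinates $w(\theta)+tn(\theta)$, with $0<t<L(\theta)$, parametrize $\Omega\setminus D$ injectively up to a null set. In these coordinates, $\mu$ has density

$$
J(\theta)\,f(w(\theta)+tn(\theta))\det(I+tS(\theta)),
$$

where $J$ is the surface Jacobian of $w$. Each eigenvalue of $I+tS$ is a nonnegative affine function of $t\in[0,L]$. On $[L/4,3L/4]$ it is at least a quarter of its maximum. The conditional density of $\tau$ is therefore at least $32q/L$ on that interval. Conditionally on $\theta$, it follows that

$$
\mathbb E(\tau-\ell)_+=\mathbb E(\ell-\tau)_+=\tfrac12\mathbb E|\tau-\ell|\ge qL.
$$

This gives $qL\le\ell\le(1-q)L$ and both parts of (6). Integrating over $t$ gives the stated bounds on $\ell$ and the surface density. The interior density is $f(w)|\det Dw|$, which satisfies the same bounds.

Finally, put $v=w(\theta)-w(\theta')$. Applying (8) at both points gives

$$
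(Y(\theta)-Y(\theta'))\cdot v\ge|v|^2\Big(1-\frac{\ell(\theta)}{2L(\theta)}-\frac{\ell(\theta')}{2L(\theta')}\Big)\ge q|v|^2,
$$

which proves (7). ∎

For the rest of this section, let $c=c_w$ and $W=W_\sigma[c]$. We write $\tilde O(z)$ for a quantity bounded by $(R\log(1/\sigma))^Cz$. We assume that $\sigma\le R^{-p}$, where the constant $p\ge2$ is chosen last. It is large enough that the terms $\tilde O(\sigma)$ and $\tilde O(\sqrt\sigma)$ below are negligible compared with the lower bounds of the form $R^{-C}$.

**Lemma 4.** *For every $r\in Q$,*

$$
|\det DW(r)|\ge R^{-C},\qquad \mathbb P_r(X\in D)\ge R^{-C}\sigma. \tag{9}
$$

*For every $\theta\in\partial Q$ and unit tangent vector $v$ at $\theta$,*

$$
W(\theta)=Y(\theta)+\tilde O(\sigma),\qquad DW(\theta)v=(I+\ell S)Dw(\theta)v+\tilde O(1)\,n(\theta)+\tilde O(\sigma). \tag{10}
$$

*Proof.* By Lemma 3, the interior of $Q$ contributes between $R^{-C}\sigma^d$ and $R^C\sigma^d$ to the denominator of (1). The boundary contributes at most $R^C\sigma^{d-1}$, and at least $R^{-C}\sigma^{d-1}$ if $r\in\partial Q$. This proves the second part of (9). It also shows that $\mathbb P_r(X\in D)=\tilde O(\sigma)$ for $r\in\partial Q$.

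Let $u=\log(1/\sigma)$. The event $|c-r|>\sigma u$ has $\mathbb P_r$-probability $O(\sigma^{10})$. We may therefore condition on $c$ lying in any window that contains the ball of radius $\sigma u$ about $r$. This changes the right side of (3) by $O(\sigma^8)$.

If $\operatorname{dist}(r,\partial Q)>\sigma u$, use the ball itself. There $X=w(c)$, and $(c-r)/\sigma$ has the standard Gaussian density up to a factor $1+\tilde O(\sigma)$. Taylor expansion in (3) gives $DW(r)=Dw(r)+\tilde O(\sigma)$, which suffices.

Otherwise, write $r=\theta-s\sigma\nu$, where $\nu$ is the outer normal of $Q$ at $\theta$ and $0\le s\le u$. Split $Z=(c-\theta)/\sigma$ into its tangential part $Z'$ and its normal coordinate $Z_\nu$. Condition on $|Z'|\le2u$ and $|Z_\nu|\le2u$, and let $\lambda$ be the conditional probability that $c\in\partial Q$. We still have $1-\lambda\ge R^{-C}\sigma$. Below, $n$, $S$, $\ell$ and $G=Dw$ are evaluated at $\theta$.

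In this window, $\partial Q$ is a graph $Z_\nu=\tilde O(\sigma)$ with slope $\tilde O(\sigma)$, and the kernel is $\exp(-|Z'|^2/2-(Z_\nu+s)^2/2)$. Lemma 3 gives the following description.

- Given $c\in\partial Q$, the vector $Z'$ has the standard Gaussian density up to a factor $1+\tilde O(\sigma)$. Also, $Z_\nu=\tilde O(\sigma)$ and $\mathbb E[\tau\mid c]=\ell+\tilde O(\sigma)$.
- Given $c\notin\partial Q$, we have $\tau=0$. Up to total variation $\tilde O(\sigma)$, the vector $Z'$ is standard Gaussian and independent of $Z_\nu$, which is $\mathcal N(-s,1)$ conditioned to be negative.

The last law has density at most one. Its mean is therefore at most $-1/2$, and its variance is at least $1/12$. Writing $V=\operatorname{Var}Z_\nu$, we obtain

$$
\operatorname{Cov}(Z)=\begin{pmatrix}I&0\\0&V\end{pmatrix}+\tilde O(\sigma),\qquad \frac{1-\lambda}{13}\le V\le\tilde O(1-\lambda),
$$

$$
\operatorname{Cov}(\tau Z',Z)=\begin{pmatrix}\lambda\ell I&0\end{pmatrix}+\tilde O(\sigma),\qquad \operatorname{Cov}(\tau,Z')=\tilde O(\lambda\sigma).
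$$

Apply the law of total covariance to $\tau$ and $Z_\nu$. The boundary case contributes $\tilde O(\lambda\sigma^2)$, and the interior case contributes zero. The difference between the conditional means contributes at least $\lambda(1-\lambda)\ell/3$. Hence

$$
\xi:=\sigma^{-1}\operatorname{Cov}(\tau,Z_\nu)\ge R^{-C}\lambda(1-\lambda)/\sigma.
$$

Throughout the window,

$$
X=w(\theta)+\tau n+\sigma GZ+\sigma\tau SGZ'+\tilde O(\sigma^2). \tag{11}
$$

Use tangential and normal coordinates at $\theta$ and at $w(\theta)$. Then $G=\begin{pmatrix}G'&g\\0&\gamma\end{pmatrix}$ with $\gamma\ge R^{-C}$. Substituting (11) into (3) gives

$$
DW(r)=\begin{pmatrix}(I+\lambda\ell S)G'&Vg\\ \tilde O(\lambda)&V\gamma+\xi\end{pmatrix}+\tilde O(\sigma). \tag{12}
$$

By (6), the upper left block has an inverse of norm at most $R^C$. Its Schur complement is at least

$$
V\gamma+\xi-\tilde O(\lambda(1-\lambda))-\tilde O(\sigma)\ \ge\ R^{-C}(1-\lambda)\Big(1+\frac\lambda\sigma\Big)-\tilde O(\sigma).
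$$

The right side is at least $R^{-C}$ after increasing $C$. This is immediate if $\lambda\le1/2$, and otherwise it follows from $1-\lambda\ge R^{-C}\sigma$. This proves (9). When $s=0$, we have $\lambda=1-\tilde O(\sigma)$, so (11) and (12) give (10). ∎

Lemma 4 excludes local folds. We next exclude global overlaps and bound the uncovered mass $U(w)=1-\mu(w(Q))$.

**Lemma 5.** *There is a constant $p\ge2$ such that, if $w$ is $R$-regular and $\sigma\le R^{-p}$, then $W=W_\sigma[c_w]$ is $\sigma^{-p}$-regular and*

$$
U(W)\le(1-q)\,U(w)+\sqrt\sigma.
$$

*Proof.* We first claim that

$$
|W(\theta)-W(\theta')|\ge q|\theta-\theta'|/(2R)\qquad\text{for }\theta,\theta'\in\partial Q. \tag{13}
$$

If $|\theta-\theta'|\ge\sqrt\sigma$, this follows from (7) and (10). Otherwise, join the points by a shortest geodesic with initial unit tangent $v$, and project the derivative of $W$ along it onto $n(\theta)^\perp$. By (10), the projection stays within $\tilde O(\sqrt\sigma)$ of the fixed vector $(I+\ell S)Dw(\theta)v$. That vector has length at least $q/R$, so integration proves (13).

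By (9), (13) and the degree facts, every point outside $W(\partial Q)$ has at most one preimage in $Q$. Suppose that an interior point of $Q$ shared its image with another point of $Q$. Since $W$ is a local diffeomorphism at both points, a nonempty open set of values would have two preimages. This is impossible because $W(\partial Q)$ is null. Hence $W$ is injective on $Q$.

The derivatives of $W$ up to order four are bounded by $\sigma^{-C}$. By (9), so is $(DW)^{-1}$. Consider the segment from $W(r)$ to $W(r')$. If it meets $W(\partial Q)$, cut it at the first and last meeting points. Apply (13) between those points and the bound on $(DW)^{-1}$ along the rest. This gives

$$
|r-r'|\le\sigma^{-C}|W(r)-W(r')|.
$$

The distance to $\partial\Omega$ is concave on $\Omega$. Jensen's inequality and (9) therefore give $\operatorname{dist}(W(r),\partial\Omega)\ge R^{-C}\sigma$. Thus $W$ is $\sigma^{-p}$-regular for large $p$.

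For the mass bound, let

$$
D^+=D\cup\{w(\theta)+tn(\theta):\theta\in\partial Q,\ 0\le t\le\ell(\theta)\}.
$$

The first part of (6) gives $1-\mu(D^+)\le(1-q)U(w)$. By the second part, the normal coordinates are locally invertible for $0\le t\le\ell(\theta)$. The boundary of the compact set $D^+$ is therefore contained in $Y(\partial Q)$. It follows that the injection $Y$ has winding number $\pm1$ about every point of $D^+\setminus Y(\partial Q)$.

By (10), $W|_{\partial Q}$ has the same winding number, except possibly within distance $\tilde O(\sigma)$ of $Y(\partial Q)$. Since $Y$ is $R^C$-Lipschitz, this exceptional set has mass $\tilde O(\sigma)\le\sqrt\sigma$. The rest of $D^+$ lies in $W(Q)$. ∎

## 5 Self-Organization of the Batch Map

We can now combine the wide and narrow iterations and return to the finite lattice.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $p$ and $q$ be as above, and fix $\delta\in(0,1)$ and an integer $T\ge2+q^{-1}\log(4/\delta)$. Choose $\sigma_1$ and $\sigma_2$ sufficiently large, then $\sigma_3$ sufficiently small, and then any radii satisfying*

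$$
0<\sigma_{i+1}\le\sigma_i^{p^2},\qquad 3\le i<T.
$$

*For all sufficiently large $N$, with probability at least $1-\delta$ over the initial weights, the iterates $w_2,\dots,w_T$ of (2) are all ordered, and $w_T$ covers mass at least $1-\delta$.*

*Proof.* Let $R$ be given by Corollary 1. Take $\sigma_3\le R^{-p}$ small enough that $\sum_{i\ge3}\sqrt{\sigma_i}\le\delta/4$. We show that, for large $N$, the conclusion holds throughout the event of Lemma 2.

Suppose that it fails for a sequence of runs in that event, with $N\to\infty$. Write $W_i^N=W_{\sigma_i}[c_{i-1}]$ for these runs. By the derivative bounds of Section 2.2, we may pass to a subsequence along which $W_2^N$ converges locally uniformly with all derivatives. Its limit $W_2$ is $R$-regular.

Define $W_{i+1}=W_{\sigma_{i+1}}[c_{W_i}]$. By Lemma 5 and induction, $W_i$ is $\sigma_i^{-p}$-regular for $3\le i\le T$, and

$$
U(W_T)\le(1-q)^{T-2}+\sum_{i=3}^T\sqrt{\sigma_i}\le\delta/2.
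$$

Suppose that $W_i^N\to W_i$ uniformly on $Q$. The lattices become dense, $W_i$ is injective, and nearest points are almost everywhere unique. Hence the lattice winners $c_i$ converge to $c_{W_i}$ almost everywhere. Dominated convergence in (1) then gives $W_{i+1}^N\to W_{i+1}$ locally uniformly with all derivatives. By induction, this convergence holds for every $2\le i\le T$.

Extend $w_i$ to the grid points outside $Q$ using $W_i^N$, and let $P_i^N$ be its piecewise affine interpolation. Since $e_i=o(1/N)$, both $P_i^N-W_i$ and its Lipschitz constant on the convex set $Q$ tend to zero. The lower Lipschitz bound on $W_i$ makes $P_i^N$ injective on $Q$ for large $N$. Thus $w_i$ is ordered. Finally, the covered mass of $w_T$ is

$$
\int_{Q_N}f(P_T^N)\,|\det DP_T^N|\ \longrightarrow\ \int_Qf(W_T)\,|\det DW_T|\ \ge\ 1-\delta/2.
$$

This contradicts the choice of the runs. ∎

Theorem 1 needs a fine lattice with a smooth outline and a rapidly decreasing radius. For standard Gaussian inputs, we can treat rectangular lattices of any size, with arbitrary radii after the wide phase. Fort and Pagès (1995) observed that product inputs admit product equilibria. We show that the wide phase drives the map toward a product configuration from any initial state that satisfies one nondegeneracy condition.

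**Theorem 2.** *Let $X$ be standard Gaussian in $\mathbb R^d$, and let $\Lambda=\Lambda_1\times\dots\times\Lambda_d$ be a rectangular lattice with at least two units on each side. Suppose that $\mathbb E[Xc_0(X)^\top]$ is invertible, and fix any positive radii $\varsigma_1,\dots,\varsigma_J$. Run the exact batch map for at least $\sigma^4$ iterations at radius $\sigma$, and then for $J$ iterations at these radii.*

*There are strictly increasing functions $s_{j,k}$, independent of $\sigma$, and an orthogonal matrix $O$, depending on the run, such that the $j$th of the last $J$ iterates is*

$$
r\mapsto O\big(s_{j,1}(r_1),\dots,s_{j,d}(r_d)\big)+o(1)\qquad\text{as }\sigma\to\infty.
$$

*In particular, all $J$ iterates are ordered when $\sigma$ is sufficiently large.*

*Proof.* Center the lattice so that $\Lambda_k$ has endpoints $\pm b_k$. Put $\varepsilon=\sigma^{-2}$ and $\rho=\sqrt{2/\pi}$. In this proof, constants may depend on $\Lambda$ and the initial state.

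For unit vectors $a=(a_1,\dots,a_d)$, call a winner map $c$ *$\eta$-close to $a$* if, for every $k$, its $k$th coordinate equals $b_k\operatorname{sign}(a_k\cdot x)$ outside the slab $|a_k\cdot x|\le\eta(1+|x|)$. Every map is $1$-close to every $a$. If $c$ is $\eta$-close to $a$, the columns of $A=\mathbb E[Xc^\top]$ satisfy $A_k=\rho b_ka_k+O(\eta)$.

Write (1) as $\mathbb E[Xe^{\varepsilon g}]/\mathbb E[e^{\varepsilon g}]$, where $g=c\cdot r-(|c|^2-|b|^2)/2$. Outside the slabs, $|c|=|b|$ and $g$ is odd in $x$. Thus $\mathbb Eg$ and $\mathbb E[Xg^2]$ are $O(\eta)$. The new weights are therefore

$$
\varepsilon\big(Ar+z+O(\varepsilon\eta+\varepsilon^2)\big),
$$

where $z=O(\eta)$ does not depend on $r$. The new winner maximizes

$$
x\cdot Ar-\tfrac\varepsilon2|Ar|^2+O\big((\varepsilon\eta+\varepsilon^2)(1+|x|)\big). \tag{14}
$$

It is consequently $O(\varepsilon)$-close to the normalized columns of $A$, uniformly in $\eta\le1$. From the first iteration onward, we may thus take $\eta=O(\varepsilon)$ and $|A_k|=\rho b_k+O(\varepsilon)$. Each iteration changes the normalized columns by $O(\varepsilon)$.

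We now compute this change. Set $a_k=A_k/|A_k|$, $\gamma_{jk}=a_j\cdot a_k$ and $H=-\log|\det a|\ge0$. We work in the region $H\le H_0+1$, where $H_0$ is the initial value.

Let $\psi_k$ denote rounding to the nearest point of $\Lambda_k$, and decompose $x=ya_k+x'$ with $x'\perp a_k$. Outside an exceptional set, maximizing (14) in its $k$th coordinate gives

$$
\psi_k\Big(\frac{y-\varepsilon\zeta}{\varepsilon|A_k|}\Big),\qquad \zeta=\sum_{j\ne k}\gamma_{jk}|A_j|\,b_j\operatorname{sign}(a_j\cdot x'). \tag{15}
$$

The exceptional set consists of the pairwise intersections of the slabs and the points within $O(\varepsilon^2(1+|x|))$ of finitely many rounding thresholds. Its Gaussian measure, weighted by $1+|x|$, is $O(\varepsilon^2)$.

The difference between (15) and $b_k\operatorname{sign}(y-\varepsilon\zeta)$ is odd about $\varepsilon\zeta$ and is supported where $y=O(\varepsilon)$. Averaging (15) over $y$ therefore gives $-\rho b_k\varepsilon\zeta+O(\varepsilon^2)$. Averaging its product with $y$ gives $\rho b_k+O(\varepsilon^2)$. For the component $X'$ of $X$ orthogonal to $a_k$, we have

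$$
\mathbb E[X'\operatorname{sign}(a_j\cdot X')]=\rho\,\frac{a_j-\gamma_{jk}a_k}{\sqrt{1-\gamma_{jk}^2}}.
$$

The next normalized column is thus

$$
a_k^+=a_k-\varepsilon\rho^2\sum_{j\ne k}b_j^2\gamma_{jk}\frac{a_j-\gamma_{jk}a_k}{\sqrt{1-\gamma_{jk}^2}}+O(\varepsilon^2).
$$

This is a step of size $\varepsilon$ in a descent direction for $H$, with an error of order $\varepsilon^2$. Indeed, multilinearity of the determinant gives

$$
H^+=H-\varepsilon\rho^2\sum_k\sum_{j\ne k}\frac{b_j^2\gamma_{jk}^2}{\sqrt{1-\gamma_{jk}^2}}+O(\varepsilon^2).
$$

The eigenvalues $\lambda_l$ of $a^\top a$ sum to $d$ and are bounded below in our region. Hence

$$
2H=\sum_l(\lambda_l-1-\log\lambda_l)\le C\sum_l(\lambda_l-1)^2=C\sum_k\sum_{j\ne k}\gamma_{jk}^2.
$$

It follows that $H^+\le(1-\varepsilon/C)H+C\varepsilon^2$. For small $\varepsilon$, the iteration never leaves the region, and $H=O(\varepsilon)$ after $\varepsilon^{-2}$ steps. The matrix $a$ is then within $o(1)$ of an orthogonal matrix $O$. In the coordinates defined by $O$, the winner map converges in measure to $(b_k\operatorname{sign}x_k)_k$.

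It remains to follow the last $J$ iterations. Suppose that, for each $k$, the $k$th coordinate of a winner map is a nondecreasing, nonconstant function of $x_k$ alone. The input law and the kernel both factor, so the $k$th coordinate of (1) depends only on $r_k$. By (3), its derivative is a positive multiple of the covariance of $X_k$ with that function, which is positive. The weights therefore form a strictly increasing product grid, whose winner map again has the same form.

Starting from the sign map, this defines the functions $s_{j,k}$. The update is continuous under convergence of winner maps in measure, and winner maps vary continuously in measure at distinct weights. Induction over the $J$ iterations proves the stated approximation. Finally, the interpolation of a strictly increasing product grid is bi-Lipschitz, so all sufficiently small perturbations of it are ordered. ∎

## 6 Conclusions

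Lemma 5 shows that a sufficiently narrow batch iteration preserves order and reduces the uncovered mass by a fixed factor, up to a small error. Theorem 1 uses this to establish self-organization from random weights in every dimension, for general densities on convex bodies. Theorem 2 establishes it for standard Gaussian inputs on rectangular lattices of any size. Neither argument requires an energy function or an absorbing set of ordered states.

Theorem 1 uses few iterations, but its radii decrease doubly exponentially and its lattice must be correspondingly fine. Both theorems concern a finite training schedule, and neither asserts that order persists indefinitely at a fixed narrow radius. The corresponding statements for the online algorithm are not proved here.
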